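# Deciding First-Order Rewritability over Layered Second-Order Dependencies with Equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependencies that derive equalities make query answering recursive even when no predicate depends on itself, because equality is transitive and is preserved by functions. Goal-driven techniques shorten the resulting fixpoint computation, but they do not tell us whether a fixpoint is needed at all. For second-order dependencies with equality in general, this question is undecidable.

We answer it for *layered* dependencies, without the unique name assumption. Such dependencies are constant-free and have no recursion through relational predicates. Their terms are arranged in levels, and equalities propagate within a level only by symmetry, by transitivity, and through unary functions. The class needs no guardedness and no bound on predicate arity, and it covers all of symmetric Datalog. We prove that each query defined by a layered dependency has a computable *least* over-approximation by a union of conjunctive queries. The query either equals this approximation or is LogSpace-hard, and deciding which case holds is Tower-complete. In particular, boundedness of symmetric Datalog queries is decidable. Relaxing either of our two layering conditions makes the problem undecidable.

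## 1 Introduction

Keys, entity resolution rules, and composed schema mappings all assert that two descriptions denote the same object. This paper asks how much reasoning about such assertions a given query requires.

### 1.1 Background: Dependencies with Equality

Fagin et al. [15] introduced second-order (SO) dependencies, whose function variables allow one to compose schema mappings. Arenas et al. [2] added equalities to the consequents in order to compose mappings with target constraints. Tsamoura and Motik [25] combined these features with first-order existential quantifiers in *generalised SO dependencies*. They also showed how to specialise such a dependency to a fixed query using singularisation [20], relevance analysis, and magic sets. The output is a program that is then evaluated by the chase.

### 1.2 Background: First-Order Rewritability

The best possible outcome of specialisation is a first-order formula that computes the answers directly on the data. A Datalog query has such a *rewriting* precisely when it is *bounded*, that is, equivalent to a union of conjunctive queries (UCQ) [1]. Boundedness is undecidable even for linear programs [17]. It is decidable for monadic programs [10], for guarded formalisms [5, 6], and for conjunctive regular path queries [7]. These results rest on automata techniques and do not apply to unguarded recursion over tuples.

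When no rewriting exists, one can look for a UCQ that contains the query, and use it to discard candidate answers before any reasoning takes place. Chaudhuri [8] studied such *envelopes*. He showed that an unbounded Datalog query can have a tight envelope, but that tight envelopes cannot be found effectively in general.

### 1.3 The Need for an Exact Analysis of Equality

An equality between terms such as $f(x,y)$ and $g(y,z,w)$ relates two tuples, so transitivity alone gives rise to unguarded recursion of arbitrary arity. Once equality is axiomatised, this recursion looks like any other, and the negative results for Datalog suggest that it can only be analysed approximately.

This view overlooks that each equality inference can also be made backwards. A proof of an equality can therefore be stretched by running a part of it back and forth. We show that this property permits an exact analysis.

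### 1.4 Our Contribution

We study *layered* dependencies (Definition 3.4). They cover symmetric Datalog [13], unary functional dependencies without the unique name assumption, and source-to-target mappings whose invented values are merged by unary keys. Queries in this class can be PTime-complete.

Our main result is that each query $Q$ defined by a layered dependency has a computable least UCQ envelope $Q^\sharp$. Moreover, each homomorphism-closed query that contains $Q$ but not $Q^\sharp$ is LogSpace-hard. Thus, $Q$ is first-order rewritable exactly when $Q=Q^\sharp$, which can be checked. To our knowledge, decidability was not known even for symmetric Datalog. The result is somewhat unexpected because *equivalence* is undecidable for layered dependencies.

The idea of stretching symmetric derivations is due to Egri et al. [14], who used it to show that symmetric Datalog cannot express directed reachability. Egri [12] developed it into a *zigzag* operator. Our new step is to nest zigzags so that every join that outlives a certain segment of the derivation is either cut or shared by the entire enclosing segment. What remains has a quantifier rank bounded by the dependency alone. Dichotomies between first-order definability and LogSpace-hardness are known for constraint satisfaction problems with finite [19] and certain infinite [11] templates. Our argument needs no template.

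### 1.5 Summary of Contributions and Paper Structure

For layered dependencies, we establish

- the existence and computability of least UCQ envelopes;
- a decidable dichotomy between UCQ-rewritability and LogSpace-hardness;
- Tower-completeness of this decision problem, already for symmetric Datalog; and
- undecidability of whether a conjunct can be deleted without changing the answers.

We also show that neither layering condition can be dropped. Section 2 fixes notation, Section 3 introduces layered dependencies, Section 4 presents the algorithm, and Section 5 presents the lower bounds. The theorems are proved in Appendices A–D.

## 2 Preliminaries

**Instances and Queries.** A *base instance* is a finite set of facts $R(\vec a)$, where $R$ is a base predicate and $\vec a$ are constants. A *query* $Q$ assigns to each base instance $B$ a set $Q(B)$ of tuples of constants of a fixed length. Queries are compared by pointwise inclusion. A query is *homomorphism-closed* if $\vec a\in Q(B)$ and $h(B)\subseteq B'$ imply $h(\vec a)\in Q(B')$ for each mapping $h$ on constants. It is *first-order (FO) rewritable* if some first-order formula defines it on all base instances.

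**Conjunctive Queries.** A *pp-formula* is built from $\top$ and base atoms over variables using $\wedge$ and $\exists$. It contains no equalities. Its *rank* is the least quantifier nesting depth of an equivalent pp-formula with no additional free variables. Its *canonical instance* is obtained by renaming the bound variables apart, erasing the quantifiers, and reading the variables as constants.

A *conjunctive query* (CQ) is a pp-formula with an answer tuple that lists its free variables, possibly with repetitions. A UCQ is a finite union of CQs. Up to equivalence, a pp-formula of rank at most $d+1$ is a conjunction of atoms and of formulas $\exists y.\theta$ with $\theta$ of rank at most $d$. Hence, for given predicates and answer arity, there are finitely many CQs of rank at most $d$ up to equivalence. They can be listed in time bounded by a tower of exponentials of height $O(d)$.

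**Second-Order Dependencies.** An *SO dependency* is a sentence
$$\Sigma=\exists\vec f.\bigwedge_i\forall\vec x_i.[\varphi_i\to\exists\vec y_i.\psi_i],$$
where $\vec f$ are function variables. Each *body* $\varphi_i$ is a conjunction of relational atoms over variables and equalities $s\approx t$ between terms. Each *head* $\psi_i$ is a conjunction of relational atoms and equalities over terms. Each variable of $\vec x_i$ occurs in a relational atom of $\varphi_i$. This follows [25], except that terms may be nested and contain no constants.

The *base* predicates are the predicates of $\Sigma$ that occur in no head. A distinguished predicate $\mathsf Q$ occurs in no body. The query $Q_\Sigma$ maps $B$ to the set of tuples $\vec a$ such that $\Sigma$ and $B$ entail $\mathsf Q(\vec a)$. Here $\approx$ is true equality and, as in [25], distinct constants may denote the same object.

We sometimes write a rule or a conjunct with a variable that occurs in no base atom of the body. It abbreviates all variants obtained by adding a base atom that contains this variable and otherwise fresh ones. Thus, the variable ranges over the constants of $B$.

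**Datalog.** A program is *symmetric* [13] if it consists of

- rules $P(\vec x)\leftarrow\varphi$,
- pairs of rules $P(\vec x)\leftarrow R(\vec y)\wedge\varphi$ and $R(\vec y)\leftarrow P(\vec x)\wedge\varphi$, and
- goal rules $\mathsf Q(\vec x)\leftarrow P(\vec y)\wedge\varphi$,

where $\varphi$ stands for a conjunction of base atoms. Symmetric programs can be evaluated in LogSpace [13, 22]. Containment of an arbitrary Datalog query in a UCQ is decidable in doubly exponential time [9]. FO-rewritability of linear Datalog queries is undecidable [1, 17].

**Complexity.** A *graph* is finite and undirected, has a loop at each vertex, and has two distinguished vertices $0$ and $1$. It is *positive* if a path joins $0$ and $1$, and *negative* otherwise. Recognising positive graphs is LogSpace-complete under first-order reductions [18, 22], and it is not in $\mathrm{AC}^0$ [16]. All LogSpace-hardness results below refer to data complexity and first-order reductions.

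Tower is the class of problems decidable in time bounded by a tower of exponentials whose height is elementary in the input size. Completeness for it refers to elementary reductions [23].

## 3 Layered Second-Order Dependencies

### 3.1 Equational Dependencies

We first isolate the dependencies in which equality is the only source of recursion.

**Definition 3.1.** An SO dependency is *equational* if each conjunct has the form
$$\varphi\wedge s_1\approx t_1\wedge\dots\wedge s_m\approx t_m\to\psi,$$
where $\psi$ is an equality or an atom $\mathsf Q(\vec t)$, and $\varphi$ is a conjunction of base atoms in which each variable of the conjunct occurs exactly once.

As in singularisation [20, 25], a join is thus expressed by a body equality between variables. We use repeated variables as a shorthand for such equalities.

**Proposition 3.2.** *Each SO dependency $\Sigma$ in which no relational predicate depends recursively on itself can be effectively transformed into an equational dependency $\Sigma'$ with $Q_{\Sigma'}=Q_\Sigma$.*

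*Proof.* Replace the first-order existential quantifiers by fresh function variables, split the heads into single atoms, and write all joins as equalities. Then repeatedly replace a non-base body atom $P(\vec y)$, in all possible ways, by the body of a renamed conjunct with head $P(\vec t)$, substituting $\vec t$ for $\vec y$. This process terminates since there is no recursion. Finally, delete the conjuncts whose heads use a relational predicate other than $\mathsf Q$.

Fix an interpretation of the base predicates, the function variables, and $\mathsf Q$. If some interpretation of the other predicates satisfies the conjuncts, then so does the least one closed under their defining conjuncts. Unfolding substitutes exactly this interpretation, so the answers are preserved. ∎

Let $\Sigma$ be equational and let $B$ be a base instance. *Ground terms* are built from arbitrary constants and the function variables of $\Sigma$. Let $\equiv_B$ be the least congruence on ground terms with the following property: for each conjunct with head $s\approx t$ and each substitution $\sigma$, if
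$$\varphi\sigma\subseteq B\quad\text{and}\quad s_i\sigma\equiv_B t_i\sigma\text{ for all }i,\tag{1}$$
then $s\sigma\equiv_B t\sigma$. We call an instance of a conjunct *applicable* in $B$ if it satisfies (1).

The congruence $\equiv_B$ is generated by the heads of the applicable instances. Thus, $u\equiv_B v$ holds if and only if there is a *chain* $u=u_0,\dots,u_n=v$ in which each step replaces one occurrence of one side of such a head by the other side. In particular, a constant that does not occur in $B$ is congruent only to itself.

**Proposition 3.3.** *Let $\Sigma$ be equational. Then $\vec a\in Q_\Sigma(B)$ if and only if some instance applicable in $B$ has a head $\mathsf Q(\vec u)$ with $\vec u\equiv_B\vec a$ componentwise. Moreover, a Datalog program for $Q_\Sigma$ can be computed in exponential time, so $Q_\Sigma$ is homomorphism-closed.*

*Proof.* In each model of $\Sigma$ and $B$, having the same value is a congruence with the property above, so it contains $\equiv_B$. This gives the 'if' direction. For the converse, factorise the ground terms by $\equiv_B$. Interpret the base predicates by the images of the facts of $B$, and $\mathsf Q$ by the images of the applicable heads. No variable occurs twice in $\varphi$, so each match of $\varphi$ in this structure lifts to a match in $B$. Hence, the structure is a model, which gives the 'only if' direction.

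Let $T$ contain a variable and all subterms of $\Sigma$. The instances of $T$ over the constants of $B$ form a subterm-closed set that contains all generating pairs. On such a set, the generated congruence is obtained by applying reflexivity, symmetry, transitivity, and functional reflexivity within the set [21]. Reflexivity is needed only for constants, as functional reflexivity extends it to the other terms. Introduce a predicate for each pair $s,t\in T$ that relates the values of the variables of $s$ to those of $t$. Each of these inference rules, and each conjunct, then becomes a finite set of Datalog rules. ∎

### 3.2 Layers

Equational dependencies can still simulate Datalog, because one equality can serve as a precondition for another. The following definition limits this.

**Definition 3.4.** Assign a *level* $\lambda(f)\in\mathbb N$ to each function variable. Variables and constants have level $0$, and a term $f(\vec t)$ has level $\lambda(f)$. A term is *layered* if, in each of its subterms $f(t_1,\dots,t_n)$, all arguments have level at most $\lambda(f)$ when $n=1$, and level below $\lambda(f)$ when $n\ge2$. An equational dependency is *layered* if, for some assignment of levels,

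- **(L1)** all of its terms are layered, and
- **(L2)** in each conjunct with head $s\approx t$, the terms $s$ and $t$ have the same level, and both sides of each body equality have a lower level.

Condition (L2) does not restrict the conjuncts with head predicate $\mathsf Q$. The levels can be assumed not to exceed the number of function variables, so one can decide whether a dependency is layered.

**Example 3.5.** Let $M(x,y)$ say that record $x$ lists mailbox $y$. Let $p(x)$ be the person described by $x$, and let $o(y)$ be the owner of $y$. The following dependency is layered with $\lambda(p)=\lambda(o)=1$.
$$M(x,y)\to p(x)\approx o(y)\qquad\qquad V(x)\wedge W(x')\wedge p(x)\approx p(x')\to\mathsf Q(x)$$
It asks for the $V$-records that describe the same person as some $W$-record. It remains layered if we add $F(x,z)\to m(p(x))\approx p(z)$ with $\lambda(m)=1$, which says that $z$ describes the mother of $p(x)$. Merging two persons then merges their mothers, and so on.

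**Example 3.6.** The following settings give rise to layered dependencies.

(a) *Symmetric Datalog.* Use a function variable $f_P$ for each derived predicate $P$ and a nullary function variable $c$, all of level $1$. The three kinds of rules become
$$\varphi\to f_P(\vec x)\approx c,\qquad \varphi\to f_P(\vec x)\approx f_R(\vec y),\qquad \varphi\wedge f_P(\vec y)\approx c\to\mathsf Q(\vec x).$$
A chain joins $f_P(\vec a)$ to $c$ exactly when the program derives $P(\vec a)$.

(b) *A UCQ under unary functional dependencies on the data.* Each such dependency is equivalent to a conjunct $R(\dots,x,\dots,y,\dots)\to g(x)\approx y$, with $g$ fresh and of level $0$. Query answering in this setting can be PTime-hard [4].

(c) *A UCQ over the target of source-to-target tuple-generating dependencies (TGDs) or plain SO-TGDs* [3], *with unary target functional dependencies whose right-hand positions receive only invented values.* Encode the functional dependencies as in (b), apply Proposition 3.2, and give all function variables level $1$.

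The running example of Tsamoura and Motik [25] also unfolds to a layered dependency, with its function variable at level $0$ and its Skolem function at level $1$.

## 4 Computing Optimal Rewritings

### 4.1 Solution Overview

Let $\Sigma$ be layered. Let $k$ be the largest number of variables in a conjunct, let $r\ge1$ bound the arities of the function variables, and let $L$ be the largest level. We define
$$d_{-1}=0,\qquad d_\ell=d_{\ell-1}+k+2r^\ell(r^\ell+1),\qquad d_\Sigma=d_L+k.$$

**Algorithm 1** (input: a layered dependency $\Sigma$).

1. Compute a Datalog program $P$ for $Q_\Sigma$.
2. List, up to equivalence, all unions of CQs of rank at most $d_\Sigma$.
3. Let $Q^\sharp$ be the least of these UCQs that contains the query of $P$.
4. Check whether, for each CQ of $Q^\sharp$, program $P$ derives the answer tuple on the canonical instance. If so, report that $Q^\sharp$ is a rewriting. Otherwise, report that no FO-rewriting exists.

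Line 3 could be carried out for any Datalog program and any rank, but the result would in general keep improving as the rank grows. For example, consider asking whether a directed path leads from $x$ to a $W$-constant. For each $n$, this query is contained in the UCQ stating that either such a path of length below $n$ exists, or some path of length $n$ leaves $x$. No UCQ envelope lies below all of these. Our main theorem shows that, for layered dependencies, improvement stops at rank $d_\Sigma$.

**Theorem 4.1.** *For each layered dependency $\Sigma$, Algorithm 1 computes a UCQ $Q^\sharp\supseteq Q_\Sigma$ with the following property. For each homomorphism-closed query $Q'\supseteq Q_\Sigma$, either $Q^\sharp\subseteq Q'$, or every query $Q''$ with $Q_\Sigma\subseteq Q''\subseteq Q'$ is LogSpace-hard.*

**Corollary 4.2.** *Let $\Sigma$ be layered.*

1. *The UCQ $Q^\sharp$ is the least homomorphism-closed query in $\mathrm{AC}^0$ that contains $Q_\Sigma$. In particular, it is the least such UCQ.*
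2. *Either $Q_\Sigma=Q^\sharp$, or $Q_\Sigma$ is LogSpace-hard and thus not FO-rewritable. Algorithm 1 decides which case holds.*
3. *Each symmetric Datalog query is either bounded or LogSpace-complete, and one can decide which.*

*Proof.* No query in $\mathrm{AC}^0$ is LogSpace-hard, so the first claim follows by taking $Q''=Q'$. For the second claim, take $Q'=Q_\Sigma$. Since $Q_\Sigma$ is homomorphism-closed, line 4 checks precisely whether $Q^\sharp\subseteq Q_\Sigma$. The third claim follows from Example 3.6(a). ∎

### 4.2 Switches

Our proof replaces a derivation by a family of instances indexed by graphs. A positive graph produces a stretched copy of the derivation, whereas a negative graph cuts the derivation into pieces.

**Definition 4.3.** *Switches* are built from $\top$ and base atoms using $\wedge$, $\exists$, substitution of variables for free variables, and an operator $\mathsf Z_{\vec x,\vec y}\gamma$. Here $\vec x$ and $\vec y$ are disjoint tuples of distinct variables, which the operator does not bind.

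A switch $\gamma$ determines a pp-formula $\gamma^H$ for each graph $H$, as well as a pp-formula $\gamma^\bot$. Both translations commute with all constructs other than $\mathsf Z$, and
$$(\mathsf Z_{\vec x,\vec y}\gamma)^H=\exists(\vec x_i)_{i\ne0}\,\exists(\vec y_j)_{j\ne1}\bigwedge_{(i,j)\in E(H)}\gamma^H[\vec x_i/\vec x,\ \vec y_j/\vec y],$$
$$(\mathsf Z_{\vec x,\vec y}\gamma)^\bot=(\exists\vec y.\gamma^\bot)\wedge(\exists\vec x.\gamma^\bot).$$
The indices $i$ and $j$ range over the vertices of $H$, and $E(H)$ contains both orientations of each edge. We set $\vec x_0=\vec x$ and $\vec y_1=\vec y$, and all other tuples are fresh. The *rank* of $\gamma$ is the rank of $\gamma^\bot$.

**Proposition 4.4.** *Let $\gamma$ be a switch.*

1. *If $H$ is negative, then $\gamma^\bot$ implies $\gamma^H$.*
2. *The canonical instance of $\gamma^H$ is computable from $H$ by a first-order reduction.*

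*Proof.* We prove the first claim by induction, where only $\mathsf Z$ needs an argument. Assume that $(\mathsf Z_{\vec x,\vec y}\gamma)^\bot$ holds with values $\vec a$ for $\vec x$ and $\vec b$ for $\vec y$. Then $\gamma^\bot$, and hence $\gamma^H$, holds for some pairs $(\vec a,\vec b')$ and $(\vec a',\vec b)$. Assign the first pair to $(\vec x_i,\vec y_i)$ for each vertex $i$ in the component of $0$, and the second pair for all other vertices. No edge leaves a component, so each conjunct holds.

For the second claim, the copies of an atom that lies under $n$ operators $\mathsf Z$ are indexed by the $n$-tuples of edges of $H$. Each bound variable of such a copy is identified by a tag from a finite set, which records where it is bound in $\gamma$, together with some of the vertices in this tuple. The choice of the tag and of the vertices depends only on which of the vertices equal $0$ or $1$. This is a first-order definition of the instance. ∎

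**Example 4.5.** For the two displayed conjuncts of Example 3.5, consider the switch
$$\gamma=V(x)\wedge\exists y\,\exists x'.\big[\mathsf Z_{x,y}M(x,y)\wedge M(x',y)\wedge W(x')\big].$$
If $H$ is positive, then $\gamma^H$ contains a zigzag of $M$-atoms from $x$ to $y$, so $x$ is an answer. In contrast, $\gamma^\bot$ is equivalent to
$$V(x)\wedge\exists y.M(x,y)\wedge\exists x'\exists y'.[M(x',y')\wedge W(x')].$$
The union of this CQ with $V(x)\wedge W(x)$ is the least UCQ envelope of the query.

### 4.3 Cutting Chains of Equalities

It may seem sufficient to apply $\mathsf Z$ to each step of a chain. The following example shows why this fails.

**Example 4.6.** The conjunct $T(x,y,z)\to f(x,y)\approx f(y,z)$ produces chains
$$f(a_0,a_1),\ f(a_1,a_2),\ f(a_2,a_3),\ \dots$$
Each step retains one constant, so all copies of the step must share the corresponding variable. Cutting a step leaves $\exists z.T(x,y,z)\wedge\exists x.T(x,y,z)$. The long path through $a_0,a_1,a_2,\dots$ thus survives, and the rank is unbounded. However, no constant is retained by two consecutive steps, so blocks of two steps can be cut completely.

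In general, such blocks can be arbitrarily long. But a block is long only if some constant is retained throughout almost all of it. We can fix that constant and cut the block recursively. Layered terms contain boundedly many constants, so the recursion has bounded depth. This gives the central technical result of the paper, in which $x_a$ is a variable uniquely associated with the constant $a$.

**Theorem 4.7.** *Let $\Sigma$ be layered and let $(a_1,\dots,a_n)\in Q_\Sigma(A)$. There is a switch $\gamma$ of rank at most $d_\Sigma$, with free variables among $\vec x=(x_{a_1},\dots,x_{a_n})$, such that*

1. *$\gamma^\bot$ holds in $A$ when each $x_a$ is mapped to $a$, and*
2. *$B\models\gamma^H\sigma$ implies $\vec x\sigma\in Q_\Sigma(B)$, for each positive graph $H$, base instance $B$, and assignment $\sigma$ of constants to variables.*

## 5 Lower Bounds

Algorithm 1 has nonelementary running time, and this cannot be avoided.

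**Theorem 5.1.** *Deciding whether $Q_\Sigma$ is FO-rewritable for a given layered dependency $\Sigma$ is Tower-complete. Hardness holds already for Boolean symmetric Datalog queries.*

Both conditions of Definition 3.4 are needed.

**Theorem 5.2.** *FO-rewritability is undecidable if Definition 3.4 is relaxed in either of the following ways:*

1. *in (L2), body equalities may have the level of the head; or*
2. *in (L1), one binary function variable may take an argument of its own level.*

Finally, the relevance analysis of [25] deletes rules that provably do not affect the answers. No such analysis can be complete, even where rewritability is decidable.

**Theorem 5.3.** *It is undecidable whether deleting a given conjunct from a layered dependency $\Sigma$ leaves $Q_\Sigma$ unchanged.*

## 6 Conclusion

For layered dependencies, one can decide whether a query needs a fixpoint computation, and one can compute the strongest UCQ that discards only non-answers. Both results follow from a bound on quantifier rank that exploits the symmetry of equality.

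Several questions remain. Our results do not cover the semantics in which equating two constants causes failure, because stretching a derivation can introduce such a failure. We also do not know whether membership in LogSpace is decidable for layered dependencies. Finally, it would be useful to identify practical subclasses whose envelopes are small.

## A Proof of Theorem 4.7

Fix $\Sigma$ and $A$. Associate with each constant $a$ its own infinite set of variables, called the *copies* of $a$, one of which is $x_a$. Let $\eta$ map each copy to its constant. A *lift* of a ground term replaces each constant, at all of its occurrences, by one of its copies. We write $\hat u$ for the lift of $u$ that uses the variables $x_a$, and we use the same notation for conjunctions of facts.

A *certificate* for a pair $(s,t)$ of lifts is a switch $\gamma$ whose free variables occur in $s$ or $t$ and that satisfies the following conditions.

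- **(C1)** $A\models\gamma^\bot\eta$.
- **(C2)** $B\models\gamma^H\sigma$ implies $s\sigma\equiv_B t\sigma$, for all positive $H$ and all $B$ and $\sigma$.

If $\theta$ maps each copy to a copy of the same constant, then $\gamma\theta$ is a certificate for $(s\theta,t\theta)$, and its rank is at most that of $\gamma$.

For a sequence $\pi=u_0,\dots,u_n$ of ground terms, let $S(\pi)$ be the set of constants that occur in every $u_i$. A *loose pair* for $\pi$ consists of a lift of $u_0$ and a lift of $u_n$ that use the same copy for each constant in $S(\pi)$ and share no other variable. All loose pairs for $\pi$ are renamings of each other. We say that $\pi$ is *$e$-certified* if its loose pairs have certificates of rank at most $e$. A sequence without steps is $0$-certified by $\top$.

**Lemma A.1.** *Let each term of $\pi=u_0,\dots,u_n$ contain at most $w$ distinct constants, and let each two-element sequence $u_{i-1},u_i$ be $e$-certified. Then $\pi$ is $(e+2z(z+1))$-certified, where $z=w-|S(\pi)|$.*

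*Proof.* We use induction on $z$, and we can assume $n\ge1$. Let $S=S(\pi)$. Each term of $\pi$ contains at most $z$ constants outside $S$. Call a contiguous subsequence $\rho$ of $\pi$ *easy* if it has no steps or if $S(\rho)\supsetneq S$. Each easy sequence is $e'$-certified for $e'=e+2(z-1)z$. This holds by the induction hypothesis if $z>0$, and because easy sequences have no steps if $z=0$.

*(Step 1: blocks.)* Split off the shortest prefix $\rho$ of $\pi$ that has at least one step and satisfies $S(\rho)=S$. Continue from the last term of $\rho$ in the same way until the remainder is easy, and then append the remainder to the last piece. This divides $\pi$ into *blocks* $\beta_1,\dots,\beta_m$ with $m\geq 1$ and $S(\beta_j)=S$. By the minimality of the prefixes, each block consists of an easy sequence $\rho'$, then one step, and then an easy sequence $\rho''$.

*(Step 2: one block.)* Consider such a block. Choose a loose pair $(p,q)$ for its middle step. Extend it to loose pairs $(s,p)$ for $\rho'$ and $(q,t)$ for $\rho''$, using fresh copies wherever sharing is not required. Then $s$ and $t$ share a copy precisely for the constants in $S(\rho')\cap S(\rho'')=S$, so $(s,t)$ is a loose pair for the block.

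Conjoin certificates for the three pairs, and existentially quantify the variables of $p$ and $q$ that occur in neither $s$ nor $t$. There are at most $2z$ such variables. Condition (C1) is preserved, and (C2) follows from the transitivity of $\equiv_B$. Thus, each block is $(e'+2z)$-certified.

*(Step 3: cutting the blocks.)* Choose lifts $t_0,\dots,t_m$ of the block boundaries that use the same copies for $S$ and share no other variables. Then $(t_0,t_m)$ is a loose pair for $\pi$, and $(t_{j-1},t_j)$ is one for $\beta_j$. Let $\vec w_j$ be the at most $z$ unshared variables of $t_j$. Let $\delta_j$ be a certificate for $(t_{j-1},t_j)$ from Step 2, and define
$$\gamma=\exists\vec w_1\dots\exists\vec w_{m-1}.\bigwedge_{j=1}^m\mathsf Z_{\vec w_{j-1},\vec w_j}\delta_j.$$
Then
$$\gamma^\bot=\exists\vec w_1\dots\exists\vec w_{m-1}.\bigwedge_{j=1}^m\big[(\exists\vec w_j.\delta_j^\bot)\wedge(\exists\vec w_{j-1}.\delta_j^\bot)\big].\tag{2}$$
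Condition (C1) holds because $\eta$ provides witnesses for all displayed quantifiers.

For (C2), let $H$ be positive and assume that $(\mathsf Z_{\vec w_{j-1},\vec w_j}\delta_j)^H$ holds in $B$ under $\sigma$. The witnesses give, for each vertex $i$, an instance $l_i$ of $t_{j-1}$ and an instance $l'_i$ of $t_j$, where $l_0=t_{j-1}\sigma$ and $l'_1=t_j\sigma$. Condition (C2) for $\delta_j$ gives $l_i\equiv_B l'_{i'}$ for each edge $(i,i')$. Since $H$ has all loops, we have $l_i\equiv_B l'_i$ for each $i$, and so $l_i\equiv_B l_{i'}$ for each edge. A path from $0$ to $1$ now gives $l_0\equiv_B l_1\equiv_B l'_1$. This holds for each $j$, so transitivity yields (C2) for $\gamma$.

*(Step 4: the rank.)* Apart from the copies for $S$, each of the $2m$ conjuncts in (2) has free variables from just one tuple $\vec w_i$. Hence, each outer quantifier block $\exists\vec w_i$ can be moved inwards to the two conjuncts that use it, after which none of these blocks is nested in another. The rank of $\gamma$ is therefore at most
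$$z+z+(e'+2z)=e+2z(z+1).\qquad∎$$

**Lemma A.2.** *If $u$ is a layered ground term of level at most $\ell$ and $u\equiv_A v$, then $(\hat u,\hat v)$ has a certificate of rank at most $d_\ell$.*

*Proof.* We use induction on $\ell$. Take a chain $\pi$ from $u$ to $v$. By (L1) and (L2), each step replaces a subterm by a layered term of the same level. Hence, all terms of $\pi$ are layered and have the level of $u$. A layered term of level at most $\ell$ contains at most $r^\ell$ constants, since the level drops at each branching node of the term and never rises towards the leaves.

Consider a step from $u'$ to $v'$. It uses an instance, applicable in $A$ via some $\sigma$, of a conjunct $\varphi\wedge\bigwedge_i s_i\approx t_i\to s\approx t$. One of $s\sigma$ and $t\sigma$ is a subterm of $u'$, so the head has level at most $\ell$. By (L2), each $s_i\sigma$ has level below $\ell$. In particular, there are no body equalities if $\ell=0$. The induction hypothesis thus provides a certificate $\gamma_i$ of rank at most $d_{\ell-1}$ for each pair $(\widehat{s_i\sigma},\widehat{t_i\sigma})$.

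Form the switch $\widehat{\varphi\sigma}\wedge\bigwedge_i\gamma_i$, which has at most $k$ free variables, and existentially quantify those that occur in neither $\hat u'$ nor $\hat v'$. The result satisfies (C1). If its translation for a positive graph holds in $B$, then the corresponding instance of the conjunct is applicable in $B$. Condition (C2) then follows because $\equiv_B$ is a congruence. Since $(\hat u',\hat v')$ is a loose pair for the step, the step is $(d_{\ell-1}+k)$-certified.

By Lemma A.1 with $w=r^\ell$, the chain $\pi$ is $d_\ell$-certified. Substituting $x_a$ for each copy of each constant $a$ completes the proof. ∎

We now prove the theorem. By Proposition 3.3, some conjunct $\varphi\wedge\bigwedge_i s_i\approx t_i\to\mathsf Q(p_1,\dots,p_n)$ has an instance that is applicable in $A$ via a substitution $\sigma$ with $p_j\sigma\equiv_A a_j$ for all $j$. Lemma A.2 provides certificates of rank at most $d_L$ for all pairs $(\widehat{s_i\sigma},\widehat{t_i\sigma})$ and $(\widehat{p_j\sigma},x_{a_j})$. Conjoin them with $\widehat{\varphi\sigma}$, and existentially quantify the at most $k$ free variables outside $\vec x$. The resulting switch has rank at most $d_\Sigma$. Its first property follows from (C1), and its second from (C2) and Proposition 3.3. ∎

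## B Proof of Theorem 4.1

For $\vec a=(a_1,\dots,a_n)\in Q_\Sigma(A)$, consider the pp-formulas of rank at most $d_\Sigma$ that have free variables among $\vec x=(x_{a_1},\dots,x_{a_n})$ and hold in $A$ under $x_a\mapsto a$. Up to equivalence there are finitely many, and we let $\chi_{A,\vec a}$ be their conjunction. Each $a_i$ occurs in a fact of $A$, and $d_\Sigma\ge k$ bounds the arity of the base predicates. Thus, each $x_{a_i}$ occurs in $\chi_{A,\vec a}$, which is therefore a CQ with answer tuple $\vec x$ and rank at most $d_\Sigma$.

Let $U$ be the union of all CQs $\chi_{A,\vec a}$ with $\vec a\in Q_\Sigma(A)$. It is equivalent to a UCQ listed in line 2, and it contains $Q_\Sigma$. Moreover, a CQ of rank at most $d_\Sigma$ that returns $\vec a$ on $A$ contains $\chi_{A,\vec a}$, since substituting $\vec x$ for its answer tuple produces one of the conjuncts of $\chi_{A,\vec a}$. Hence, $U$ is the least listed UCQ that contains $Q_\Sigma$. Containment of a Datalog query in a UCQ is decidable [9], so line 3 is effective and computes $Q^\sharp=U$.

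Now let $Q'\supseteq Q_\Sigma$ be homomorphism-closed, and assume $Q^\sharp\not\subseteq Q'$. Then some $\chi_{A,\vec a}$ with $\vec a\in Q_\Sigma(A)$ returns a tuple $\vec b\notin Q'(B)$ on some base instance $B$. Let $\gamma$ be the switch that Theorem 4.7 provides for $A$ and $\vec a$. For each graph $H$, let $D_H$ be the canonical instance of $\gamma^H$, in which we read the variables $\vec x$ as constants.

- If $H$ is positive, then $\vec x\in Q_\Sigma(D_H)$ by the second property of Theorem 4.7.
- Let $H$ be negative. The formula $\gamma^\bot$ has rank at most $d_\Sigma$ and holds in $A$ at $\vec a$, so it is implied by $\chi_{A,\vec a}$ and holds in $B$ at $\vec b$. By Proposition 4.4, so does $\gamma^H$. Thus, a homomorphism maps $D_H$ into $B$ and $\vec x$ to $\vec b$, which implies $\vec x\notin Q'(D_H)$.

By Proposition 4.4, the mapping $H\mapsto(D_H,\vec x)$ is first-order. It therefore reduces the recognition of positive graphs to each query between $Q_\Sigma$ and $Q'$. ∎

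## C Proof of Theorem 5.1

The number $d_\Sigma$ is at most exponential in the size of $\Sigma$. Line 2 of Algorithm 1 thus takes time bounded by a tower of elementary height, and the other lines take time elementary in the size of the list and of $\Sigma$. Hence, the problem is in Tower.

For hardness, we use tiling systems with horizontal and vertical compatibility relations and with prescribed tiles $\tau_0$ and $\tau_1$ for two opposite corners. Let $N_0=2$ and $N_{i+1}=2^{N_i}$. By the standard encoding of Turing machines, deciding whether the $N_h\times N_h$ square can be tiled is Tower-hard, with $h$ given in unary. Deciding whether some $n\times n$ square with $n\ge2$ can be tiled is undecidable [23, 26]. We represent coordinates by nested counters in the style of Stockmeyer [24].

*(Step 1: a notation for symmetric programs.)* *Path formulas* are built from base atoms using $\wedge$, $\vee$, $\exists$, and $[\alpha]^*_{u,v}(y,y')$. The last formula says that $y$ and $y'$ are connected in the undirected graph whose edges are the pairs $(u,v)$ that satisfy $\alpha$. All variables range over the constants of the instance.

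We translate path sentences into symmetric programs, as in the normal form for transitive closure logics [18]. For a formula $\alpha$ and a tuple $\vec x$ that contains its free variables, we construct pairs of rules over fresh predicates whose arguments start with $\vec x$. These pairs connect $I_\alpha(\vec x)$ to $O_\alpha(\vec x)$ exactly when $\alpha$ holds. Below, a *link* is a pair of rules with no base atoms.

- For an atom $\alpha$, use one pair of rules between $I_\alpha$ and $O_\alpha$ with $\varphi=\alpha$.
- For $\wedge$ and $\vee$, link the constructions for the subformulas in series and in parallel, respectively.
- For $\alpha=\exists y.\beta$, link $I_\alpha(\vec x)$ to $I_\beta(\vec x,y)$, and $O_\beta(\vec x,y)$ to $O_\alpha(\vec x)$.
- For $\alpha=[\beta]^*_{u,v}(y,y')$, take a fresh predicate $K$. Link $I_\alpha(\vec x)$ to $K(\vec x,y)$, $K(\vec x,u)$ to $I_\beta(\vec x,u,v)$, $O_\beta(\vec x,u,v)$ to $K(\vec x,v)$, and $K(\vec x,y')$ to $O_\alpha(\vec x)$.

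For fixed leading arguments, the construction for a subformula meets the rest only at its $I$-fact and its $O$-fact. It thus acts as a single edge that is present exactly when the subformula holds, and correctness follows by induction. For a sentence $\alpha$, we finally add the rules $I_\alpha\leftarrow\top$ and $\mathsf Q\leftarrow O_\alpha$.

*(Step 2: counters.)* We use unary predicates $V^0,V^1$ and binary predicates $C^0_i,C^1_i$ for $1\le i\le h$. A constant $a$ has *$0$-value* $b$ if $V^b(a)$ holds. It has *$(i+1)$-value* $n<N_{i+1}$ if, for each $j<N_i$, the fact $C^b_{i+1}(a,c)$ holds for some $c$ with $i$-value $j$, where $b$ is bit $j$ of $n$.

For each $i$, we define four *tests* and a sentence $\mathrm{Clash}_i$. We start with
$$\mathrm{Zero}_0(x)=V^0(x),\qquad\mathrm{Max}_0(x)=V^1(x),\qquad\mathrm{Suc}_0(x,y)=V^0(x)\wedge V^1(y),$$
$$\mathrm{Eq}_0(x,y)=\bigvee_b\big[V^b(x)\wedge V^b(y)\big],\qquad\mathrm{Clash}_0=\exists x.[V^0(x)\wedge V^1(x)].$$
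To pass from $i$ to $i+1$, we use the following abbreviations, renaming bound variables as needed:
$$\mathrm{All}_i\,u.\alpha(u)=\exists z\exists z'.\big(\mathrm{Zero}_i(z)\wedge\mathrm{Max}_i(z')\wedge[\mathrm{Suc}_i(u,v)\wedge\alpha(u)\wedge\alpha(v)]^*_{u,v}(z,z')\big),$$
$$\mathrm{Bit}^b(x,u)=\exists v.[C^b_{i+1}(x,v)\wedge\mathrm{Eq}_i(u,v)],\qquad P^{bc}(u)=\mathrm{Bit}^b(x,u)\wedge\mathrm{Bit}^c(y,u),$$
$$\mathrm{Same}(u)=P^{00}(u)\vee P^{11}(u),\qquad\mathrm{Diff}(u)=P^{01}(u)\vee P^{10}(u).$$
We then define
$$\mathrm{Zero}_{i+1}(x)=\mathrm{All}_i\,u.\mathrm{Bit}^0(x,u),\qquad\mathrm{Max}_{i+1}(x)=\mathrm{All}_i\,u.\mathrm{Bit}^1(x,u),$$
$$\mathrm{Eq}_{i+1}(x,y)=\mathrm{All}_i\,u.\mathrm{Same}(u),\qquad\mathrm{Clash}_{i+1}=\exists x\exists u.[\mathrm{Bit}^0(x,u)\wedge\mathrm{Bit}^1(x,u)],$$
$$\mathrm{Suc}_{i+1}(x,y)=\exists u.[\mathrm{Zero}_i(u)\wedge\mathrm{Diff}(u)]\wedge\mathrm{All}_i\,u.[\mathrm{Carry}(u)\vee\mathrm{Done}(u)],$$
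where
$$\mathrm{Carry}(u)=P^{10}(u)\wedge\exists v.[\mathrm{Suc}_i(u,v)\wedge\mathrm{Diff}(v)],$$
$$\mathrm{Done}(u)=[P^{01}(u)\vee\mathrm{Same}(u)]\wedge\big(\mathrm{Max}_i(u)\vee\exists v.[\mathrm{Suc}_i(u,v)\wedge\mathrm{Same}(v)]\big).$$

We prove the following property by induction on $i$.

> ($\ast$) If $\mathrm{Clash}_0,\dots,\mathrm{Clash}_i$ are all false, then each constant has at most one $i$-value. Moreover, $\mathrm{Zero}_i$, $\mathrm{Max}_i$, $\mathrm{Eq}_i$, and $\mathrm{Suc}_i$ hold exactly when their arguments have $i$-values that are $0$, $N_i-1$, equal, and consecutive, respectively.

The base case is immediate. Assume ($\ast$) for $i$. A path from value $0$ to value $N_i-1$ that changes the value by one at each step visits all values. Thus, $\mathrm{All}_i\,u.\alpha$ holds exactly when each $j<N_i$ is the $i$-value of a constant that satisfies $\alpha$. If $\mathrm{Clash}_{i+1}$ is false, then each constant has at most one bit at each position, which gives the claims about values, Zero, Max, and Eq. Finally, $\mathrm{Suc}_{i+1}$ says that the bit pairs, read from the lowest position, consist of zero or more pairs $(1,0)$, then $(0,1)$, and then pairs of equal bits. This is binary increment.

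*(Step 3: the tests are first-order definable.)* Let the *$0$-type* of $a$ be its set of $0$-values. Let its *$(i+1)$-type* be the set of pairs $(b,\theta)$ such that $C^b_{i+1}(a,c)$ holds for some $c$ of $i$-type $\theta$. Let $\Theta$ be the set of tuples of $0$- to $h$-types realised by the constants of the instance. There are finitely many types and finitely many possibilities for $\Theta$, and each is first-order definable.

By induction on $i$, the tests with index $i$ depend only on $\Theta$ and the $i$-types of their arguments, on all instances. Indeed, given this for $i$, the formula $\mathrm{Bit}^b(x,u)$ depends only on $\Theta$, the $(i+1)$-type of $x$, and the $i$-type of $u$. Dependence on $\Theta$ and types alone is preserved by $\wedge$, $\vee$, and $\exists$. It is also preserved by $\mathrm{All}_i$, since the required path exists exactly when a suitable sequence of realised types exists. Hence, all tests are first-order definable.

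*(Step 4: the reduction.)* We now omit the index $h$. For each tile $\tau$, take a binary predicate $T_\tau$, and let
$$\mathrm{Cell}_\tau(x,y)=\exists x'\exists y'.[T_\tau(x',y')\wedge\mathrm{Eq}(x,x')\wedge\mathrm{Eq}(y,y')],$$
$$\mathrm{Full}=\mathrm{All}\,x.\mathrm{All}\,y.\bigvee_\tau\mathrm{Cell}_\tau(x,y).$$
Let $\mathrm{Bad}$ be the existential closure of the disjunction of

- $\mathrm{Cell}_\tau(x,y)\wedge\mathrm{Suc}(x,z)\wedge\mathrm{Cell}_{\tau'}(z,y)$, for horizontally incompatible $\tau,\tau'$;
- $\mathrm{Cell}_\tau(x,y)\wedge\mathrm{Suc}(y,z)\wedge\mathrm{Cell}_{\tau'}(x,z)$, for vertically incompatible $\tau,\tau'$;
- $\mathrm{Cell}_\tau(x,x)\wedge\mathrm{Zero}(x)$, for $\tau\ne\tau_0$; and
- $\mathrm{Cell}_\tau(x,x)\wedge\mathrm{Max}(x)$, for $\tau\ne\tau_1$.

Let $\mathrm{Err}=\mathrm{Bad}\vee\bigvee_{i\le h}\mathrm{Clash}_i$, which is first-order definable by Step 3. Using fresh predicates $X$, $Y$, and $E$, our query is
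$$\mathrm{Err}\vee\Big(\mathrm{Full}\wedge\exists y\exists y'.\big[X(y)\wedge Y(y')\wedge[E(u,v)]^*_{u,v}(y,y')\big]\Big).$$

If an instance satisfies Full but not Err, then, by ($\ast$), choosing one tile for each cell yields a tiling. So if no tiling exists, the query is equivalent to Err and is FO-rewritable.

If a tiling exists, take one constant for each $i\le h$ and each number below $N_i$, with exactly the facts that encode this number, and add the facts that describe the tiling. This instance satisfies Full but not Err, even after adding arbitrary facts over $X$, $Y$, and $E$. On these extensions, the query expresses undirected connectivity, so it is not FO-rewritable.

The program is computable in elementary time, and Tower is closed under complement. Example 3.6(a) transfers the lower bound to layered dependencies. ∎

## D Proofs of Theorems 5.2 and 5.3

**Proof of Theorem 5.2.** We simulate an arbitrary linear Datalog program with goal predicate $G$. For each derived predicate $P$, take function variables $f_P$ and $g_P$ of level $2$. Translate each rule $P(\vec x)\leftarrow\varphi$ without derived body atoms into $\varphi\to f_P(\vec x)\approx g_P(\vec x)$, and add $f_G(\vec x)\approx g_G(\vec x)\to\mathsf Q(\vec x)$.

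Now consider a rule $\rho$ of the form $P(\vec x)\leftarrow R(\vec y)\wedge\varphi$ with variables $\vec z$. Under the first relaxation, translate it into
$$\varphi\wedge f_R(\vec y)\approx g_R(\vec y)\to f_P(\vec x)\approx g_P(\vec x).$$
Under the second relaxation, use a function variable $c_\rho$ of level $1$ and a binary function variable $e$ of level $2$, common to all rules. Translate $\rho$ into
$$\varphi\to e(c_\rho(\vec z),f_R(\vec y))\approx f_P(\vec x)\qquad\text{and}\qquad\varphi\to e(c_\rho(\vec z),g_R(\vec y))\approx g_P(\vec x).$$

In both cases, induction on derivations shows that $f_P(\vec a)\approx g_P(\vec a)$ is entailed whenever $P(\vec a)$ is derived. For the converse, interpret the constants and all terms $c_\rho(\vec a)$, $f_P(\vec a)$, and $g_P(\vec a)$ as distinct objects, except that $f_P(\vec a)=g_P(\vec a)$ when $P(\vec a)$ is derived. In the second case, define $e$ as the conjuncts require. This is consistent: if the two argument pairs for an instance of $\rho$ coincide, then its $R$-fact is derived, and hence so is its $P$-fact. Extending all functions arbitrarily gives a model in which $\mathsf Q$ holds for just the derived $G$-tuples.

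The dependency thus defines the query of the program, and FO-rewritability of that query is undecidable. ∎

**Proof of Theorem 5.3.** Given a tiling system, define Full and Bad as in Appendix C, but with base predicates Zero, Max, and Suc, and with $\mathrm{Cell}_\tau=T_\tau$. Let
$$\mathrm{Err}=\mathrm{Bad}\vee\exists x.[\mathrm{Zero}(x)\wedge\mathrm{Max}(x)]\vee\exists x\exists y.[\mathrm{Suc}(x,y)\wedge\mathrm{Zero}(y)].$$
Translate Full and Err into symmetric programs, and then into conjuncts of level $1$ as in Example 3.6(a), using disjoint sets of function variables. Each translation has one conjunct with head $\mathsf Q$. Let $\Sigma$ consist of these conjuncts and the following ones, whose function variables have level $0$:
$$\mathrm{Suc}(x,y)\to g(x)\approx y,\qquad\mathrm{Suc}(x,y)\to g'(y)\approx x,$$
$$\mathrm{Zero}(x)\to x\approx c_0,\qquad\mathrm{Max}(x)\to x\approx c_1.$$
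The dependency is layered. The four new conjuncts say that Suc is functional and injective, and that Zero and Max contain at most one element each.

Let $B^*$ be obtained from $B$ by performing the merges of constants that these conditions force. Then $Q_\Sigma(B)=Q_\Sigma(B^*)$, and $\equiv_{B^*}$ relates no two distinct constants. Hence, $\mathsf Q$ is entailed on $B$ exactly when $B^*$ satisfies $\mathrm{Full}\vee\mathrm{Err}$. Deleting the $\mathsf Q$-conjunct of Full therefore changes the query exactly when some $B^*$ satisfies Full but not Err.

In such an instance, the Zero-element has no predecessor, so its Suc-component is a directed path $a_0,a_1,\dots$. Since Full holds and Err does not, the Max-element is $a_{n-1}$ for some $n\ge2$. Each path from $a_0$ to $a_{n-1}$ visits all of $a_0,\dots,a_{n-1}$, so each pair of these elements carries a tile. As Bad is false, we obtain a tiling of the $n\times n$ square. Conversely, each such tiling gives an instance of this kind. The existence of such a tiling is undecidable. ∎
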